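# Tight Exponents for Exact Bayesian Structure Learning on Super-Structures of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordyniak and Szeider (UAI 2010) showed that an optimal Bayesian network on $n$ nodes can be found in time $O(\delta^{w+1}n)$, where the constant $w$ is the treewidth of the super-structure and $\delta$ bounds the number of potential parent sets of a node. In the standard setting, where all sets of neighbors up to a given size are scored, we lower the exponent and determine its optimal leading term.

*Results:* In this setting we obtain the exponent $(1/2+\varepsilon)w+3$ for integer scores, at the cost of a factor near-linear in the largest score, and the exponent $2w/3+1+\varepsilon$ for arbitrary real scores. Both algorithms remain linear in $n$. The coefficient $1/2$ is optimal under the Strong Exponential Time Hypothesis. The coefficient $2/3$ is unconditionally optimal for dynamic programs that only add and maximize.

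*Keywords:* Bayesian structure learning, super-structure, treewidth, matrix multiplication, fine-grained complexity

## 1 Introduction

Score-based Bayesian structure learning asks for an acyclic choice of parent sets with maximum total score. The problem is NP-hard (Chickering 1996). One way to cope with this is to confine the skeleton of the network to a *super-structure* (Perrier, Imoto, & Miyano 2008). For super-structures of constant treewidth $w$, Ordyniak and Szeider (2010) obtained the running time $O(\delta_f^{w+1}n)$, where $\delta_f$ is the largest number of potential parent sets of a node. Their journal version (2013) states the weaker exponent $2(w+1)$; we compare with the stronger one. Later work has treated other parameters, additive scores, and constraints on the learned network (Korhonen & Parviainen 2015; Ganian & Korchemna 2021; Grüttemeier & Komusiewicz 2022). To our knowledge the exponent $w+1$ has not been lowered.

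We measure running times by $\Gamma_f$, the largest number of sets of neighbors of a node that respect the size limit on its parent sets. If all these sets are potential parent sets, we call the score function *full*, and then $\Gamma_f=\delta_f$. Every instance with maximum degree $d$ and parent sets of size at most $q$ satisfies $\Gamma_f\le\min\{2^d,(d+1)^q\}$.

For constant $w$ and $\varepsilon>0$ we prove the following.

(1) For integer scores bounded by $W$, an optimal network can be found in time $\Gamma_f^{(1/2+\varepsilon)w+3}\cdot\tilde O(W)\cdot n$.

(2) For arbitrary real scores, an optimal network can be found in time $O(\Gamma_f^{2w/3+1+\varepsilon}n)$. If $w$ is the pathwidth, time $O(\Gamma_f^{w/2+1+\varepsilon}n)$ suffices.

Here $\tilde O(x)=O(x\log^{O(1)}(2x))$. For full score functions, (2) improves the earlier bound for every $w\ge1$, and (1) asymptotically halves its exponent. For all score functions, the factor $2^{d(w+1)}$ of the earlier linear-time algorithm becomes roughly $2^{2dw/3}$ by (2), and roughly $2^{dw/2}$ by (1) when the scores are small integers.

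Both leading coefficients are best possible in the following sense.

(3) Under the Strong Exponential Time Hypothesis (SETH), the coefficient $1/2$ cannot be lowered, even for pathwidth and full score functions. Also, for score functions that need not be full, no bound in terms of $\delta_f$ alone has a coefficient below $1$. Thus a measure such as $\Gamma_f$ is needed for an improvement of this kind.

(4) Dynamic programs built from $\max$ and $+$ need $\Gamma_f^{2w/3-o(1)}$ operations for every $w\ge2$.

Our algorithms remember only one of the two parts into which a separator cuts a parent set, namely the part with fewer possibilities. At a join node a parent set is cut into three parts, and its score can be charged in any of three directions. Each choice of directions turns the join into a matrix product, and we balance the choices over the bag.

Several ingredients have predecessors. The constants $2/3$ and $1/2$ in (2) arise for the same reason in Harvey and Wood's (2018) bounds on the treewidth and pathwidth of line graphs. Their construction is the closest precedent for (2), but does not involve size limits on parent sets. Dorn (2006) used fast matrix multiplication for join operations. Averaging over three directions underlies Strassen's (1988) bound on the asymptotic rank of arbitrary tensors. We reach exactly $1/2$ because of the rectangular extension (Uznański 2026; Amanov, van den Berg, & Zuiddam 2026) of the bound $\omega\le9/4$ (OpenAI 2026). The reduction for (3) follows the layout of Lokshtanov, Marx, and Saurabh (2011). The proof of (4) applies the parse-tree method (Jerrum & Snir 1982; Komarath, Pandey, & Rahul 2023) to a new family of graphs.

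## 2 Preliminaries

### 2.1 Graphs and Tree Decompositions

We write $P_D(v)$ for the set of parents of $v$ in a DAG $D$, and $\binom{X}{i}$ for the family of $i$-element subsets of $X$. We put $[m]=\{1,\dots,m\}$.

A *tree decomposition* $(T,\chi)$ of a graph assigns a *bag* $\chi(t)$ of vertices to each node $t$ of a tree $T$. Each edge must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. If $T$ is a path, we speak of a *path decomposition*. Treewidth and pathwidth are the respective minimum widths. For constant width, optimal decompositions can be found in linear time (Bodlaender 1996). We assume that given decompositions have linearly many nodes.

A rooted decomposition is *nice* if the root bag is empty and each inner node is of one of three kinds. A *join node* has two children with the same bag as itself. An *introduce node* adds one vertex to the bag of its only child, and a *forget node* removes one. A decomposition of width $w$ of an $n$-vertex graph can be made nice in time $O(w^{O(1)}n)$ without increasing the width (Kloks 1994). No join nodes are needed for a path decomposition. We write $\chi^*(t)$ for the union of the bags in the subtree rooted at $t$.

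### 2.2 Matrix Multiplication

For $x,y,z\ge0$, let $\omega(x,y,z)$ be the infimum of all $\gamma$ such that the product of a $\lceil N^x\rceil\times\lceil N^y\rceil$ matrix and a $\lceil N^y\rceil\times\lceil N^z\rceil$ matrix has bilinear rank $O(N^\gamma)$ over $\mathbb Q$. The function $\omega$ is symmetric, monotone, positively homogeneous, and subadditive. Its value is at least the sum of any two arguments and at most the sum of all three (Lotti & Romani 1983).

**Proposition 1** (cf. Uznański 2026). *For all $a,b,c\ge0$ we have $\omega(ab,bc,ca)\le(a+b+c)^2/4$.*

This is the known rectangular bound, in a parameterization that suits our application. The appendix proves it in this form. We also need one algorithm that works for all matrix formats.

**Proposition 2.** *Fix $\eta>0$. Integer matrices of formats $I\times J$ and $J\times K$ with $\ell$-bit entries can be multiplied in time $2^{\omega(u)}(IJK)^\eta\cdot\tilde O(\ell+\log(IJK))$, where $u=(\log_2I,\log_2J,\log_2K)$.*

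*Proof.* Put $m=\lceil4/\eta\rceil$, $r=\max\{1,\lceil\|u\|_1/m\rceil\}$, and $u'=\lceil u/r\rceil\in\{0,\dots,m\}^3$. For each of the finitely many possible $u'$, fix a recursive bilinear algorithm that handles dimensions $2^{ru'}$ with $O(2^{r(\omega(u')+1)})$ operations, for all $r$. Pad the matrices to these dimensions. The exponent satisfies
$$r(\omega(u')+1)\le\omega(u)+4r\le\omega(u)+\eta\|u\|_1+4.$$
After clearing denominators in the fixed algorithms, all intermediate integers have $O(\ell+r)$ bits. Fast integer arithmetic gives the bound. □

## 3 Bayesian Structure Learning

We use the framework of Ordyniak and Szeider (2010). A *local score function* $f$ on a set $V$ of $n$ nodes assigns a number $f(v,P)\ge0$ to each $v\in V$ and $P\subseteq V\setminus\{v\}$. It is given by the list of its non-zero values. A DAG $D$ on $V$ has score $f(D)=\sum_v f(v,P_D(v))$.

EXACT BAYESIAN STRUCTURE LEARNING
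*Instance:* A local score function $f$ and a threshold $s$.
*Question:* Does some DAG have score at least $s$?

The *potential parent sets* of $v$ form the family $\mathcal P_f(v)=\{P:f(v,P)>0\}\cup\{\emptyset\}$, and $\delta_f=\max_v|\mathcal P_f(v)|$. The *super-structure* $S_f$ is the undirected graph that joins each $v$ to all members of its potential parent sets.

Let $N(v)$ be the neighborhood of $v$ in $S_f$, and let $q_v$ be the size of a largest set in $\mathcal P_f(v)$. A *candidate* for $v$ is a subset of $N(v)$ of size at most $q_v$. We define
$$\Gamma=\Gamma_f:=\max_{v\in V}\sum_{i=0}^{q_v}\binom{|N(v)|}{i},$$
and call $f$ *full* if every candidate is a potential parent set. Replacing a parent set of score zero by $\emptyset$ never lowers the score, so some optimal DAG uses only candidates.

We assume that $S_f$ has an edge, and put $q=\max_vq_v$. Then $1\le q\le\log_2\Gamma$. Running times refer to a RAM whose words can hold table indices and sums of scores. Real scores are added and compared at unit cost.

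## 4 Faster Algorithms for Exact Bayesian Structure Learning

Throughout this section $\varepsilon>0$ is fixed, and $f$ comes with a tree decomposition of $S_f$ of width $w$. The width need not be constant.

**Theorem 1.** *If all local scores are integers in $[0,W]$, then a DAG of maximum score can be found in time*
$$(2w)^{O(w)}\cdot\Gamma_f^{(1/2+\varepsilon)w+3}\cdot\tilde O(W)\cdot n.$$

**Theorem 2.** *For arbitrary local scores, a DAG of maximum score can be found in time $(2w)^{O(w)}\,\Gamma_f^{\theta w+1+\varepsilon}\,n$. Here $\theta=2/3$ in general, and $\theta=1/2$ if the decomposition is a path decomposition.*

**Corollary 1.** *For arbitrary local scores and $0<\eta<1$, a DAG with at least $1-\eta$ times the maximum score can be found in time $(2w)^{O(w)}\,\Gamma_f^{(1/2+\varepsilon)w+3}\,\tilde O(n^2/\eta)$.*

*Proof.* Let $F$ be the largest local score. The optimum is at least $F$. Rounding all scores down to multiples of $\eta F/n$ costs any DAG at most $\eta F$, and it enlarges neither $S_f$ nor $\Gamma_f$. After rescaling, Theorem 1 applies with $W=n/\eta$. □

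Both theorems use the same tables. Below, $O^*(\cdot)$ hides a factor $((w+1)(q+1))^{O(w)}\log^{O(1)}(2\Gamma)$. Since $q\le\log_2\Gamma$ and $x^k\le k^ke^x$ for $x\ge0$, this factor is at most $(2w)^{O(w)}\Gamma^{\varepsilon/2}$.

We first make the decomposition nice. Then, for each edge $e$ of $S_f$, we pick a tree node whose bag contains $e$ and insert a join node directly above it. The second child of this join node is a new leaf with the same bag, and this leaf *owns* $e$. The resulting tree has $O(w^{O(1)}n)$ nodes. If we started from a path decomposition, the second child of every join node is such a leaf.

Let $E_t$ be the set of edges owned by leaves in the subtree of $t$. Put
$$N_t(v)=\{u:\{u,v\}\in E_t\},\qquad \overline N_t(v)=N(v)\setminus N_t(v).$$
A *partial solution* for $t$ is a DAG $D$ on $\chi^*(t)$ with $P_D(v)\subseteq N_t(v)$ and $|P_D(v)|\le q_v$ for all $v$. We put
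$$f_t(D)=\sum_{v\in\chi^*(t)\setminus\chi(t)}f(v,P_D(v)).$$
We say that $D$ *respects* a linear order $\prec$ on $\chi(t)$ if some topological order of $D$ induces $\prec$.

Let $v\in\chi(t)$, and let $i,j\ge0$ satisfy $i\le|N_t(v)|$, $j\le|\overline N_t(v)|$, and $i+j\le q_v$. There are two kinds of *states* of $v$ with sizes $(i,j)$. Each assigns a *charge* to every set $R\subseteq N_t(v)$.

1. The *inner state* $\mathrm{in}(i,j,Q)$, for $Q\in\binom{N_t(v)}{i}$, charges $0$ if $R=Q$ and $-\infty$ otherwise.
2. The *outer state* $\mathrm{out}(i,j,Q)$, for $Q\in\binom{\overline N_t(v)}{j}$, charges $f(v,R\cup Q)$ if $|R|=i$ and $-\infty$ otherwise.

Thus an inner state remembers the parents chosen so far. An outer state remembers the parents still to come and already includes the score of $v$.

A *record* $(\prec,\sigma)$ consists of a linear order on $\chi(t)$ and a state $\sigma_v$ for each $v\in\chi(t)$. Writing $c(\sigma_v,R)$ for the charge, we define its *value* as
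$$F_t(\prec,\sigma)=\max_D\Big(f_t(D)+\sum_{v\in\chi(t)}c(\sigma_v,P_D(v))\Big),$$
where $D$ ranges over the partial solutions that respect $\prec$. With the order and all other states held fixed, the definition gives
$$F_t(\dots,\mathrm{out}(i,j,Q),\dots)=\max_{R\in\binom{N_t(v)}{i}}\Big(F_t(\dots,\mathrm{in}(i,j,R),\dots)+f(v,R\cup Q)\Big).\tag{$*$}$$

For sizes $(i,j)$, we call the inner states *short* if $\binom{|N_t(v)|}{i}\le\binom{|\overline N_t(v)|}{j}$. Otherwise we call the outer states short. The product of these two binomial coefficients is at most $\Gamma$, so there are at most $\sqrt\Gamma$ short states with given sizes. The *table* of $t$ stores the values of the records all of whose states are short. It has $O^*(\Gamma^{(w+1)/2})$ entries.

We address subsets by their lexicographic rank. The sets $N_t(v)$ are needed only if $q_v\ge1$, in which case $|N(v)|<\Gamma$. Hence $O^*(\Gamma n)$ preprocessing gives access to any table entry or local score in time $O^*(1)$.

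**Lemma 1** (leaf, introduce, and forget nodes). *If $t$ is not a join node, its table can be computed from the table of its child, if any, in time $O^*(\Gamma^{(w+1)/2})$.*

*Proof.* A leaf has at most three partial solutions, so we evaluate the definition directly. Otherwise let $t'$ be the child. Since $E_t=E_{t'}$, the vertices common to both bags have the same short states at $t$ and $t'$.

If $t$ introduces $v$, then $N_t(v)=\emptyset$ and the short states of $v$ are $\mathrm{in}(0,j,\emptyset)$. The vertex $v$ is isolated in every partial solution. Each record therefore has the same value as its restriction to $\chi(t')$.

If $t$ forgets $v$, then $\overline N_{t'}(v)=\emptyset$. The value of a record at $t$ is the maximum value at $t'$ over all ways to insert $v$ into the order and give it a state $\mathrm{out}(i,0,\emptyset)$. If this state is not short, there is exactly one inner state with sizes $(i,0)$. That state is short, and $(*)$ supplies the required value. □

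Now let $t$ be a join node with children $t_1,t_2$, and write $t_0=t$. For $v\in\chi(t)$, the sets
$$N_0=\overline N_t(v),\qquad N_1=N_{t_1}(v),\qquad N_2=N_{t_2}(v)$$
partition $N(v)$. A *type* $\tau$ assigns to each $v\in\chi(t)$ integers $i_0,i_1,i_2$ with $0\le i_k\le|N_k|$ and $i_0+i_1+i_2\le q_v$. We suppress the dependence on $v$.

Define $F_t^\tau$ like $F_t$, but allow only partial solutions in which each $v\in\chi(t)$ has $i_1$ parents in $N_1$ and $i_2$ parents in $N_2$. Identity $(*)$ also holds for $F_t^\tau$. The value $F_t$ of a record is the maximum of $F_t^\tau$ over the types for which each of its states has sizes $(i_1+i_2,i_0)$. There are $O^*(1)$ orders and types, so we treat one order $\prec$ and one type $\tau$ at a time.

Let $Q_k$ range over $\binom{N_k}{i_k}$ and put $m_k=\binom{|N_k|}{i_k}\ge1$. Then $m_0m_1m_2\le\Gamma$. The type determines the sizes of the states at all three tree nodes, so we omit them from the notation.

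A *plan* is a map $\pi:\chi(t)\to\{0,1,2\}$. It determines the states of each vertex and its contributions to three indices, as follows.

| $\pi(v)$ | state at $t_1$ | state at $t_2$ | state at $t_0$ | row | middle | column |
|---|---|---|---|---|---|---|
| 0 | $\mathrm{in}(Q_1)$ | $\mathrm{in}(Q_2)$ | $\mathrm{in}(Q_1\cup Q_2)$ | $Q_1$ | – | $Q_2$ |
| 1 | $\mathrm{out}(Q_0\cup Q_2)$ | $\mathrm{in}(Q_2)$ | $\mathrm{out}(Q_0)$ | $Q_0$ | $Q_2$ | – |
| 2 | $\mathrm{in}(Q_1)$ | $\mathrm{out}(Q_0\cup Q_1)$ | $\mathrm{out}(Q_0)$ | – | $Q_1$ | $Q_0$ |

A row index $x$ is a tuple of row contributions of the vertices in $\chi(t)$. Middle indices $y$ and column indices $z$ are defined likewise. Let $A_1[x,y]$, $A_2[y,z]$, and $A_0[x,z]$ be the values of $F_{t_1}$, $F_{t_2}$, and $F_t^\tau$ on the indicated records.

**Lemma 2** (product formula). *For every plan, $A_0[x,z]=\max_y\big(A_1[x,y]+A_2[y,z]\big)$.*

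*Proof.* The sets $E_{t_1},E_{t_2}$ partition $E_t$, and $\chi^*(t_1)\cap\chi^*(t_2)=\chi(t)$. Two linear orders that agree on their common elements have a common extension. Hence the partial solutions allowed in $F_t^\tau$ are exactly the unions $D_1\cup D_2$, where $D_k$ is a partial solution for $t_k$ that respects $\prec$ and gives each bag vertex $i_k$ parents. For such a union, $f_t(D_1\cup D_2)=f_{t_1}(D_1)+f_{t_2}(D_2)$.

A pair $(D_1,D_2)$ with other numbers of parents receives charge $-\infty$ on the right-hand side. For a pair with the correct numbers, only one index $y$ can give finite charges. It has $Q_2=P_{D_2}(v)$ where $\pi(v)=1$, and $Q_1=P_{D_1}(v)$ where $\pi(v)=2$. For this $y$, in each of the three cases above, the charges of $v$ at $t_1$ and $t_2$ add up to its charge at $t_0$. □

It remains to connect these matrices with the tables. We say that $v$ is *forced to $0$* if its inner states at $t_0$ are short. For $k\in\{1,2\}$, it is *forced to $k$* if its outer states at $t_k$ are short. The three conditions imply, respectively,
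$$m_0\ge m_1m_2,\qquad m_1>m_0m_2,\qquad m_2>m_0m_1.$$
Hence at most one of them holds. If none holds, $v$ is *free*. A plan is *proper* if it maps each forced vertex to the value to which it is forced.

The *volume* of $v$ is $m_0m_1m_2/m_{\pi(v)}$. The product of the volumes equals the product of the three matrix dimensions. Under a proper plan the following statements hold.

1. A forced vertex has volume at most $\sqrt\Gamma$, and its states in all three matrices are short.
2. A free vertex has short states in the two matrices other than $A_{\pi(v)}$. Its short states at $t_{\pi(v)}$ are indexed by $Q_{\pi(v)}$, so $m_{\pi(v)}\le\sqrt\Gamma$.

To obtain $A_k$ for $k\in\{1,2\}$, we copy the relevant entries of the table of $t_k$ into an array with one coordinate per bag vertex. For each free $v$ with $\pi(v)=k$ in turn, we use $(*)$ to *convert* its coordinate from inner states to the required outer states. After computing $A_0$, we convert each free $v$ with $\pi(v)=0$ from $\mathrm{in}(Q_1\cup Q_2)$ to $\mathrm{out}(Q_0)$. Inner states not of the form $\mathrm{in}(Q_1\cup Q_2)$ give $F_t^\tau=-\infty$ and can be ignored. The result is the contribution of $(\prec,\tau)$ to the table of $t$.

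Up to a factor $O^*(1)$, converting $v$ costs $m_0m_1m_2$ times the product of the current ranges of the other coordinates.

**Lemma 3** (join nodes, real scores). *The table of a join node can be computed from the tables of its children in time $O^*(\Gamma^{\theta w+1})$, with $\theta$ as in Theorem 2.*

*Proof.* For each free $v$ choose $\pi(v)$ to maximize $m_{\pi(v)}$. Its volume is then at most $\Gamma^{2/3}$. For a path decomposition we have $|N_2|\le1$, so $m_2=1$ and the volume is at most $\Gamma^{1/2}$. Evaluating Lemma 2 directly therefore takes time $O^*(\Gamma^{\theta(w+1)})$.

In every array, a coordinate ranges either over short states or over a set whose size is the volume of its vertex. Each range thus has size at most $\Gamma^\theta$, and each conversion takes time $O^*(\Gamma\cdot\Gamma^{\theta w})$. □

For Theorem 1 we need a plan that is good for fast matrix multiplication, and matrices whose entries lie close together.

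**Lemma 4** (balanced plans). *In time $O^*(1)$ we can find a proper plan whose matrix dimensions $\Gamma^{u_1},\Gamma^{u_2},\Gamma^{u_3}$ satisfy $\omega(u_1,u_2,u_3)\le(w+5)/2$.*

*Proof.* For a vertex $v$ put $a_k=\log_\Gamma m_k$ and $s=a_0+a_1+a_2\le1$. Define
$$u_{v,0}=(a_1,0,a_2),\qquad u_{v,1}=(a_0,a_2,0),\qquad u_{v,2}=(0,a_1,a_0).$$
A plan $\pi$ has the exponent vector $u(\pi)=\sum_vu_{v,\pi(v)}$.

We first allow fractional choices. If $v$ is forced to $k$, put $\bar u_v=u_{v,k}$. Then $\omega(\bar u_v)\le\|\bar u_v\|_1\le1/2$. If $v$ is free and $s=0$, put $\bar u_v=0$. If $v$ is free and $s>0$, put
$$\bar u_v=\sum_{k}\frac{a_k}{s}\,u_{v,k}=\frac2s\,(a_0a_1,\;a_1a_2,\;a_2a_0).$$
Proposition 1 gives $\omega(\bar u_v)\le\frac2s\cdot\frac{s^2}{4}\le\frac12$. By subadditivity, $\bar u=\sum_v\bar u_v$ satisfies $\omega(\bar u)\le(w+1)/2$.

To round, consider the following linear system, in which $v$ ranges over the $g$ free vertices:
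$$x_{v,k}\ge0,\qquad\sum_kx_{v,k}=1\ \text{ for each }v,\qquad\sum_{v,k}x_{v,k}u_{v,k}=\sum_v\bar u_v.$$
It is feasible and has $g+3$ equations, so it has a solution with at most $g+3$ non-zero entries. If $r_v\ge1$ of these belong to $v$, then $\sum_v(r_v-1)\le3$. Let $\pi(v)$ maximize $x_{v,k}$, so that $1-x_{v,\pi(v)}\le1-1/r_v\le(r_v-1)/2$. Coordinatewise,
$$u(\pi)\le\bar u+\sum_{v\text{ free}}(1-x_{v,\pi(v)})\,u_{v,\pi(v)}.$$
Define the *excess* of a plan as the sum of the positive coordinates of $u(\pi)-\bar u$. Since $\|u_{v,k}\|_1\le1$, the plan just constructed has excess at most $3/2$.

The algorithm computes the excess of each of the at most $3^{w+1}$ proper plans up to an additive error of $1/4$, and takes the best one. That plan has excess at most $2$, so $\omega(u(\pi))\le\omega(\bar u)+2$. □

**Lemma 5** (range of values). *Suppose all local scores lie in $[0,W]$. For each tree node $t$, the finite values of all records, short or not, lie in an interval of length $(w+1)(q+1)W$.*

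*Proof.* Let $D^*$ maximize $f_t$ over all partial solutions, and put $M=f_t(D^*)$. Every value is at most $M+(w+1)W$.

Let $D$ attain the finite value of a record $(\prec,\sigma)$. Let $U$ consist of the vertices outside $\chi(t)$ that are parents in $D$ of a vertex in $\chi(t)$. Then $|U|\le(w+1)q$. Define $D'$ by giving the vertices of $U$ no parents, the vertices of $\chi(t)$ their parents in $D$, and all other vertices their parents in $D^*$.

List first $U$, then $\chi(t)$ in the order $\prec$, and then the remaining vertices in a topological order of $D^*$. This is a topological order of $D'$, so $D'$ is a partial solution that respects $\prec$. Its charges equal those of $D$ and are therefore non-negative. The value of the record is thus at least $f_t(D')\ge M-(w+1)qW$. □

**Lemma 6** (join nodes, integer scores). *For integer scores in $[0,W]$, the table of a join node can be computed from the tables of its children in time $O^*(\Gamma^{(1+\varepsilon)w/2+3})\cdot\tilde O(W)$.*

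*Proof.* We use the plan of Lemma 4. Since $\omega$ is at least the sum of any two arguments, each matrix has at most $\Gamma^{(w+5)/2}$ entries.

In each sequence of conversions, we first perform those that shrink the array. Then no intermediate array is larger than both the first and the last one. One of these two is a matrix, and the other has only short states. So all arrays have at most $\Gamma^{(w+5)/2}$ entries. Converting $v$ costs $m_{\pi(v)}\le\sqrt\Gamma$ times the size of the array before or after the conversion. All conversions together take time $O^*(\Gamma^{w/2+3})$.

For the product we use the encoding of Yuval (1976). If $A_1$ or $A_2$ has no finite entry, there is nothing to compute. Otherwise subtract from each matrix its least finite entry. Let $B$ be the least power of two that exceeds the middle dimension. Replace each finite entry $a$ by $B^a$, and each entry $-\infty$ by $0$. By Lemma 5, these integers have $O^*(W)$ bits.

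In each entry of the ordinary product, the position of the leading base-$B$ digit is the required maximum, up to the subtracted constants. A zero entry stands for $-\infty$. The product of the three dimensions is at most $\Gamma^{w+1}$, so Proposition 2 with $\eta=\varepsilon/4$ gives the claimed time. □

*Proof of Theorems 1 and 2.* We compute the tables bottom-up, using Lemma 1 together with Lemma 6 or Lemma 3. The partial solutions at the root are the DAGs on $V$ whose parent sets are candidates. The only record at the root therefore has the optimal score as its value. Summing over the $O(w^{O(1)}n)$ tree nodes and inserting the bound on the factor hidden by $O^*$ gives the stated times.

To recover a DAG, we trace the root value back to the leaves. Each traced entry is a maximum over types, over entries of a preceding array, or over one row and one column of two matrices. A maximizer is found by scanning these entries, within the same time bounds. The arcs selected at the leaves form an optimal DAG. □

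## 5 Hardness Results

SETH asserts that for every $\eta>0$ there is a clause size for which satisfiability of $N$-variable CNF formulas cannot be decided in time $O(2^{(1-\eta)N})$ (Impagliazzo & Paturi 2001). In this section scores are integers, $\|f\|$ is the input size with scores in unary, and $d$ is the maximum degree of $S_f$.

**Theorem 3.** *Assume SETH. Let $0<\varepsilon<1$, let $c$ be a constant, and let $g$ be any function. Given a path decomposition of $S_f$ of width $w$,* EXACT BAYESIAN STRUCTURE LEARNING *cannot be decided in time $g(w)\,B^{(1-\varepsilon)w}\|f\|^c$ in any of the following cases:*

*(a) $B=\delta_f$;*

*(b) $B=2^{d/2}$, even if $f$ is full;*

*(c) $B=d^{q/2}$ for a fixed even $q\ge4$, even if $f$ is full and all potential parent sets have size at most $q$.*

Since $\sqrt{\Gamma_f}\le2^{d/2}$, case (b) shows that the coefficient $1/2$ in Theorems 1 and 2 is optimal.

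*Proof.* Take a formula of bounded clause size with $N$ variables and $M=N^{O(1)}$ clauses. For a constant $k$ chosen below, divide the variables into $k$ groups of size $\ell=\lceil N/k\rceil$, adding dummy variables if necessary.

We use integers $m,r$, a set $Y\subseteq[m]$, and an injection $\gamma:\{0,1\}^\ell\times\{0,1\}\to\binom{[m]}{r}$ such that $\gamma(\alpha,b)$ meets $Y$ if and only if $b=1$.

- For (a) and (b), take $m=\ell+O(\log\ell)$ and $Y=\{m\}$. Encode $\alpha$ by a subset of $[m-2]$ of size $\lfloor(m-2)/2\rfloor$, and add the element $m-1+b$.
- For (c), take $r=q/2$ and $m=2r\lceil2^{\ell/r}\rceil$, and let $Y$ be the second half of $[m]$. Encode $\alpha$ by an $r$-subset of the first half if $b=0$, and of the second half if $b=1$.

The instance has three kinds of nodes.

1. There are *selectors* $s_{i,j}$ for $i\in[k]$ and $0\le j\le M$.
2. For $i\in[k]$ and $j\in[M]$ there is a *bundle* $X_{i,j}$, a copy of $[m]$. Its elements, called *wires*, are adjacent to $s_{i,j-1}$ and $s_{i,j}$.
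3. For each clause $j$, every wire in a copy of $Y$ in $X_{1,j},\dots,X_{k,j}$ is adjacent to its own *tester*. The testers of clause $j$ form a path, ordered by $i$.

Call $\gamma(\alpha,b)\subseteq X_{i,j}$ *legal* if $b=0$ or if $\alpha$, read as an assignment to group $i$, satisfies clause $j$. A selector scores $2r+1$ for each parent set that consists of one legal set from each adjacent bundle, with the same $\alpha$. A tester scores $2$ for each parent set that consists of a single neighbor. A wire scores $1$ for the set of all its neighbors. All other scores are zero. The threshold is
$$s=(2r+1)k(M+1)+2kM|Y|+kM(m-r).$$

Suppose $(\alpha_1,\dots,\alpha_k)$ satisfies the formula. For each clause, choose a group that satisfies it, and use $b=1$ in that bundle and $b=0$ in the others. Both selectors adjacent to $X_{i,j}$ take $\gamma(\alpha_i,b)$ from it. The chosen wires get no parents, and all other wires take all their neighbors. For each clause, one tester whose wire is chosen takes that wire as its parent, and the path of testers is directed away from it. Every wire is a source or a sink, so the digraph is acyclic. Its score is $s$.

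Conversely, let $D$ be an optimal DAG with $f(D)\ge s$. Every selector has positive score in $D$. Otherwise we could give it a parent set of score $2r+1$ and turn these at most $2r$ wires into sources, which creates no cycle and raises the score. Likewise every tester has positive score, since it could take its own wire.

A wire that is a parent of one of its neighbors has score zero. So every bundle has at least $r$ wires of score zero, and $f(D)\ge s$ forces exactly $r$. The two selectors adjacent to a bundle therefore take the same set from it. Since $\gamma$ is injective, all selectors of group $i$ use the same assignment $\alpha_i$.

By acyclicity, some tester of clause $j$ has its wire as its parent. This wire has score zero, so it is among the $r$ chosen wires of its bundle $X_{i,j}$. Hence $b=1$ in that bundle, and $\alpha_i$ satisfies clause $j$.

For a path decomposition, process the bundles by increasing $j$ and, for equal $j$, by increasing $i$. During $X_{i,j}$ the bags contain the $k+1$ selectors $s_{1,j},\dots,s_{i,j},s_{i,j-1},\dots,s_{k,j-1}$, one wire at a time, and at most two consecutive testers. The width is at most $k+3$.

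In cases (b) and (c), we make $f$ full by adding $1$ to the score of every candidate. This preserves $S_f$ and raises the optimum by exactly $n$, so we raise $s$ by $n$.

We have $d\le2m$, and in case (a) we have $\delta_f\le4\cdot2^\ell+1$. Thus $B\le2^\ell N^{O(1)}$ in all three cases. The size of the instance and the time to construct it are at most $2^{3\ell}N^{O(1)}$. Choose $k$, depending only on $\varepsilon$ and $c$, such that
$$(1-\varepsilon)(k+3)+3c+3\le(1-\varepsilon/2)k.$$
The supposed algorithm then decides satisfiability in time $2^{(1-\varepsilon/2)N}N^{O(1)}$ for every clause size, contradicting SETH. □

## 6 Pure Dynamic Programming

We now show that the coefficient $2/3$ in Theorem 2 cannot be lowered by a better arrangement of additions and maximizations. We use the standard model of $(\max,+)$-circuits (see Jukna 2015).

Let $G$ be a graph and $q$ an integer. A *circuit for $(G,q)$* has binary $\max$ and $+$ gates. Its inputs are real constants and variables $f(v,P)$ for $P\subseteq N_G(v)$ with $|P|\le q$. For all positive values of the variables, it must output the maximum score of a DAG that uses only these parent sets. By continuity it is also correct for non-negative values.

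Positive inputs describe full score functions with super-structure $G$, all with the same value $\Gamma=\delta_f$. On these inputs, the computation of the optimal score in Theorem 2 is such a circuit, because the plans and the positions of the entries $-\infty$ do not depend on the scores.

**Theorem 4.** *For all $w\ge2$ and $m\ge1$ there is a graph $G$ with treewidth at most $w$, maximum degree $6m$, and $O(w^2m)$ vertices such that, whenever $1\le r\le m$ and $q\ge6r$, every circuit for $(G,q)$ has at least $3^{-25w^2}\binom mr^{4w}$ gates.*

Fix $w$ and let $m$ grow. For fixed $q=6r$ we have $\Gamma=\Theta(m^{6r})$, and the bound is $\Omega(\Gamma^{2w/3})$. For $q=6m$ and $r=\lfloor m/2\rfloor$ we have $\Gamma=2^{6m}$. The bound is then $\Gamma^{2w/3-o(1)}$, on graphs with only $O(\log\Gamma)$ vertices.

We start from a multigraph $H$. Take three grids, called *arms*, each with $w$ rows and $8w$ columns. Add $w$ *hubs*, and join hub $i$ to the first vertex of row $i$ in each arm. Finally, double every edge that does not lie within a column. Then $H$ has maximum degree $6$ and at most $25w^2$ vertices.

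The hubs together with one arm have a path decomposition of width $w$ whose first bag is the set of hubs: sweep through the columns, replacing one vertex at a time. Gluing the three decompositions at their first bags shows that $H$ has treewidth at most $w$.

Let $T$ be a rooted binary tree whose leaves are the vertices of $H$. Deleting an inner node $t$ divides the leaves into at most three *parts*. We say that $t$ *cuts* the edges of $H$ whose ends lie in different parts.

**Lemma 7.** *Some inner node of $T$ cuts at least $4w$ edges of $H$.*

*Proof.* Suppose not. Then at every inner node, fewer than $4w$ columns meet more than one part. Mark one vertex in each column. For each arm $i$, let $t_i$ be a lowest node with more than $4w$ marked vertices of arm $i$ below it. It is an inner node, and each of its parts contains at most $4w$ marked vertices of arm $i$.

At $t_i$, more than $4w$ columns of arm $i$ each lie within one part, so two of them lie in different parts. These two columns are joined by $2w$ edge-disjoint paths along the rows. Hence $t_i$ cuts at least $2w$ edges inside arm $i$.

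Let $t$ be the median of $t_1,t_2,t_3$, that is, the node common to the three paths between them. Suppose $t_i\ne t$. All leaves outside the component of $T-t$ containing $t_i$ lie in a single part at $t_i$. This component therefore contains at least $4w$ marked vertices of arm $i$, and hence a whole column $C_i$ of that arm. As $t$ is the median, these components are distinct for distinct $i$. There are three cases.

1. At least two of the $t_i$ equal $t$. Then $t$ cuts $2w$ edges in each of two arms.
2. Exactly one equals $t$, say $t_1$. Then $t$ cuts $2w$ edges inside arm 1. It also cuts an edge on each of the $2w$ edge-disjoint paths from $C_2$ through the hubs to $C_3$.
3. None equals $t$. The rows and hubs contain $2w$ edge-disjoint trees, each meeting $C_1$, $C_2$, and $C_3$. Each tree meets three parts, so $t$ cuts at least two of its edges.

In each case $t$ cuts at least $4w$ edges, a contradiction. □

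*Proof of Theorem 4.* Obtain $G$ from $H$ by replacing each edge $e$ by $m$ paths of length two. Let $X_e$ be the set of their middle vertices. The graph $G$ has the stated treewidth, degree, and size.

Consider a circuit for $(G,q)$. A *parse tree* is obtained by unfolding the circuit from its output, keeping both inputs of each $+$ gate and one input of each $\max$ gate. Its *form* is the sum of its leaves, an affine function of the variables. The circuit computes the maximum of these finitely many forms. In particular, no form exceeds the optimal score on non-negative inputs.

Every feasible DAG $D$ has a parse tree whose form is $\sum_vf(v,P_D(v))$. Indeed, $D$ is optimal on an open set around the input that gives its parent sets score $2$ and all others score $1$. An open set is not covered by finitely many proper affine subspaces, so some form equals the score of $D$ identically. The corresponding parse tree has exactly one variable leaf for each vertex of $G$.

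A *selection* $\phi$ chooses a set $\phi_e\in\binom{X_e}{r}$ for each edge $e$ of $H$. It defines a DAG $D_\phi$ as follows. Each $v\in V(H)$ has the parent set $\bigcup_{e\ni v}\phi_e$, of size at most $6r$. The vertices in $\phi_e$ are sources, and those in $X_e\setminus\phi_e$ have both ends of $e$ as parents.

Fix a parse tree for each $D_\phi$. Its leaves for $V(H)$ span a binary tree whose branching nodes are occurrences of $+$ gates. By Lemma 7, one of these occurrences cuts at least $4w$ edges. The *signature* of $\phi$ consists of this gate and the partition $(U_0,U_1,U_2)$ of $V(H)$, where $U_1$ and $U_2$ lie below its first and second input.

We claim that selections $\phi,\psi$ with the same signature agree on every cut edge $e=\{u,v\}$. We may assume that $u\in U_k$ and $v\notin U_k$ for some $k\in\{1,2\}$. Exchange the subtrees below the $k$-th input of the two chosen occurrences. This gives two new parse trees. One contains the leaf $f(u,P_{D_\psi}(u))$, and the other contains $f(v,P_{D_\psi}(v))$.

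Suppose there is a vertex $x\in\psi_e\setminus\phi_e$. The leaf $f(x,\{u,v\})$ of the tree for $\phi$ lies in one of the new trees. That tree also has a leaf $f(y,P)$ with $y\in\{u,v\}$ and $x\in P$. No DAG uses both parent sets. Set these two variables to $L$ and all others to $0$. The optimum is $L$, while the form is at least $2L$ minus a constant. For large $L$ this is impossible. Thus $\psi_e\subseteq\phi_e$, and the claim follows since both sets have size $r$.

Each signature is therefore shared by at most a fraction $\binom mr^{-4w}$ of all selections. Each gate occurs in at most $3^{25w^2}$ signatures, and the theorem follows. □

## 7 Conclusion

For full score functions, the factor $\delta_f^{w+1}$ in the algorithm of Ordyniak and Szeider can be replaced by roughly $\delta_f^{2w/3}$ for real scores, and by roughly $\delta_f^{w/2}$ for small integer scores. The first coefficient is optimal for $(\max,+)$-circuits and the second is optimal under SETH. For arbitrary lists of parent sets with scores in unary, running the better of their algorithm and ours gives the base $\min\{\delta_f,\sqrt{\Gamma_f}\}$. Theorem 3 shows that, under SETH, neither term can be replaced by a smaller power of itself.

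The algorithm of Theorem 2 is elementary, whereas that of Theorem 1 inherits the large constants of fast matrix multiplication. Two questions remain open. One is whether the coefficient $1/2$ can be attained exactly on tree decompositions when scores are given in binary. The other is whether it can be lowered for a fixed odd bound on the number of parents.

## Appendix: Proof of Proposition 1

This proof is included for completeness, and we claim no novelty for it. The constructions are those of OpenAI (2026). We use interpolation in place of roots of unity (compare Lü 2026), and weight the three directions unequally to obtain the rectangular bound of Uznański (2026).

A *character* is a map $\lambda$ from trilinear forms over $\mathbb Q$ to non-negative reals that is additive under direct sums, multiplicative under tensor products, monotone under restriction and degeneration, and satisfies $\lambda(xyz)=1$. The asymptotic rank of a tensor $T$ equals $\max_\lambda\lambda(T)$ (Strassen 1988). Our degenerations assign integer weights to the variables so that every term has non-negative weight, and keep the terms of weight zero.

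Let $I_X(M)=x\sum_{i=1}^My_iz_i$. Multiplicativity and monotonicity give $\lambda(I_X(M))=M^{p_X}$ for some $p_X\in[0,1]$. Define $I_Y,I_Z,p_Y,p_Z$ symmetrically. Every matrix multiplication tensor is a product of tensors $I_X,I_Y,I_Z$. So it suffices to prove, for every character and all $a,b,c\ge0$ with $a+b+c=1$, that
$$S:=p_Xbc+p_Yca+p_Zab\le1/4.$$
If $p_X=0$, then $S\le a(b+c)\le1/4$. By symmetry we may assume that all three exponents are positive.

*Step 1: sums that share their $x$-variables.* Let $T=T_1+\dots+T_M$, where different summands have no common $y$- or $z$-variable. We show that
$$\lambda(T)^{1/p_X}\ge\sum_h\lambda(T_h)^{1/p_X}.\tag{A}$$
Choose $6M$ distinct non-zero rationals $\xi_k$. By interpolation there are rationals $c_k$ such that $\sum_kc_k\xi_k^e$ is $1$ for $e=0$ and $0$ for $0<|e|<3M$. In the $k$-th of $6M$ independent copies of $T$, substitute
$$x\mapsto c_k\sum_g\xi_k^{2g}x^{(g)},\qquad y\mapsto\sum_u\xi_k^{u-h}y^{(u)},\qquad z\mapsto\sum_v\xi_k^{-v-h}z^{(v)}.$$
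Here $g,u,v\in[M]$, and $h$ is the summand to which $y$ or $z$ belongs. Exactly the terms with $u-v=2(h-g)$ survive.

Give $x^{(g)},y^{(u)},z^{(v)}$ the weights $g^2$, $hu-h^2$, and $-hv$. A surviving term has weight $(g-h)^2$, so the degeneration is $\bigoplus_hT_h\otimes I_X(M)$. Therefore $6M\lambda(T)\ge M^{p_X}\sum_h\lambda(T_h)$.

Apply this to the restriction of $(T_1+T_2)^{\otimes n}$ to the $\binom nj$ products with exactly $j$ factors $T_1$. We obtain
$$6\,\lambda(T_1+T_2)^n\ge\binom nj^{p_X}\lambda(T_1)^j\lambda(T_2)^{n-j}.$$
Raise this to the power $1/p_X$, sum over $j$, take $n$-th roots, and let $n\to\infty$. This proves (A) for two summands, and induction gives the general case.

*Step 2: polynomial multiplication.* For positive integers $A,B,C$ and indices $0\le i<A$, $0\le j<B$, $0\le k<C$, put
$$P_Z(A,B)=\sum_{i,j}x_iy_jz_{i+j},\quad P_Y(A,C)=\sum_{i,k}x_iy_{i+k}z_k,\quad P_X(B,C)=\sum_{j,k}x_{j+k}y_jz_k.$$
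By interpolation, each has rank at most $L:=A+B+C-1$. Fix $A$, and put $g(B)=\lambda(P_Z(A,B))^{1/p_X}$ and $h(C)=\lambda(P_Y(A,C))^{1/p_X}$.

Let $B\ge2$. The tensor $P_Z(A,B)\otimes I_X(2)$ multiplies a form of degree $A-1$ in variables $s,t$ with a pair of forms of degree $B-1$. This multiplication commutes with the surjection $(\beta_1,\beta_2)\mapsto s\beta_1+t\beta_2$, whose kernel consists of the pairs $(t\beta,-s\beta)$. In bases adapted to the kernels in the input and the output, the tensor is block triangular, with diagonal blocks $P_Z(A,B-1)$ and $P_Z(A,B+1)$.

Weights $1$ and $-1$ on the input and output variables of the quotient block remove the off-diagonal block. By (A), $2g(B)\ge g(B-1)+g(B+1)$. Thus $g$ is concave, and by symmetry so is $h$.

Next, for arbitrary $B,C\ge1$, take $P_Z(A,nL)$ and delete all $z_k$ with $k\ge nL$. Give $y_j$ weight $1$ if $j\bmod L\ge B$, and give $z_k$ weight $-1$ if $k\bmod L\ge A+B-1$. All other weights are zero. No term has negative weight. The terms of weight zero form $n$ blocks isomorphic to $P_Z(A,B)$ and $n$ blocks isomorphic to $P_Y(A,C)$, sharing only $x$-variables. By (A), $g(nL)\ge n(g(B)+h(C))$.

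Letting $n\to\infty$ and using concavity gives $g(B+1)-g(B)\ge(g(B)+h(C))/L$. The same bound holds for $h(C+1)-h(C)$. With $\rho=h(C)/g(B)$ we get
$$\frac{g(B+1)}{g(B)}\cdot\frac{h(C+1)}{h(C)}\ge\Big(1+\frac{1+\rho}{L}\Big)\Big(1+\frac{1+1/\rho}{L}\Big)\ge1+\frac4L.\tag{B}$$

*Step 3: growth.* Define
$$\Phi(A,B,C)=a\ln\lambda(P_X(B,C))+b\ln\lambda(P_Y(A,C))+c\ln\lambda(P_Z(A,B)).$$
Increase one of $A,B,C$ by one, chosen with probabilities $a,b,c$. By (B) and its two symmetric versions, the expected increase of $\Phi$ is at least $S\ln(1+4/L)$. Starting from $(1,1,1)$, some sequence of $n$ steps therefore reaches $\Phi\ge4S\ln n-O(1)$. The rank bound gives $\Phi\le\ln(n+2)$. Hence $S\le1/4$. □
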